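# High-dimensional time-varying Aalen and Cox models with unobserved individual baselines of bounded variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study time-varying Aalen and Cox models in which each individual has an unobserved baseline function, possibly dependent on the covariates and on censoring. Survival data, with at most one event per individual, are covered. We assume bounded baselines with a known bound on their mean total variation, bounded external covariates recorded on the whole observation interval, coefficients in a fixed $\ell_1$ + total-variation ball, and at-risk probabilities bounded below.

We prove an oracle inequality for every collection of covariate paths. We also determine the minimax error up to constants, in a seminorm defined by the paths, for every convex class of coefficients that is not negligibly small. With i.i.d. paths, a single constant effect is uniformly consistently estimable if and only if the paths have infinite expected variation.

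For i.i.d. paths with nondegenerate increments of order $r^H$ at lag $r$, and $n\le p\le e^n$ covariates, the minimax rate in $L^1$ over the ball is $(\log p/n)^{(1-H)/(4-2H)}$. For step coefficients with $K$ nonzero initial values and jumps, it improves to $(K\log p/n)^{(1-H)/2}$ when this is smaller. One estimator attains both rates without knowing $K$ or $H$, though not in polynomial time. If the paths are recorded only up to the event, the effects are not identifiable.

**Keywords.** Dynamic regression; Unmeasured confounding; Time-dependent covariates; Total-variation; Oracle inequalities; Minimax rates

## 1 Introduction

Event histories from health records, insurance portfolios or online games come with many time-dependent covariates, whose effects may change over time. Alaya et al. (2018) estimate such effects in Aalen and Cox models by total-variation penalization. They treat the baseline as one more coefficient and prove oracle inequalities for the intensity. Spline methods are studied by Honda and Härdle (2014) and Honda and Yabe (2017), and constant coefficients by Gaïffas and Guilloux (2012) and Huang et al. (2013).

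These works give all individuals the same baseline. In observational data, unrecorded factors such as health or motivation differ between individuals, change over time, and are related to the covariates and to dropout. Giving each individual a baseline function raises three difficulties. There are $n$ new unknown functions, none of them small. They cannot be estimated, since an individual may have a single event. In the Cox model they enter nonlinearly, so a linear projection does not remove them.

Individual effects that are constant in time are handled by case-crossover and case-series designs (Maclure 1991; Farrington 1995). Two-sided and time-stratified versions reduce the bias due to trends (Navidi 1998; Lumley and Levy 2000), and Shahn, Hernán and Robins (2023) study the causal assumptions involved. Brinch (2007) uses time-dependent covariates to identify models with an independent, constant frailty.

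The idea that a rough exposure can be separated from a smoother confounder is also known; see Dominici, McDermott and Hastie (2004) and Paciorek (2010). For linear regression between observed processes, Schur and Peters (2024) and Datta and Stein (2025) prove consistency results, and Huang (2026) obtains minimax rates in a spectral formulation. In Gaussian linear models, moduli of continuity give the optimal error for linear functionals (Donoho 1994), and the optimal weights are residuals of a penalized regression (Armstrong, Kolesár and Kwon 2020). We know of no minimax theory for event data with an unknown time-varying baseline per individual, even for one constant effect.

We give such a theory for high-dimensional time-varying effects, under the assumptions of Section 2. Our method applies total-variation denoising to the covariate paths. To compare two candidate coefficients, we project the difference of their predictors on a total-variation ball and use the residual as a weight. A contraction argument (Lemma 1) shows that no admissible baselines can reverse the mean of the resulting statistic, under either link. This yields tests with exponentially small errors for arbitrary paths. We combine them by the method of Le Cam (1973) and Birgé (2006), in the min–max form of Baraud, Birgé and Sart (2017).

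Sections 2 and 3 present the models and the estimator. Section 4 states the theoretical results and Section 5 deals with computation. All proofs are in the Supplementary Material below.

## 2 Framework and models

Time is rescaled to $[0,1]$. The covariates are external and we condition on their whole paths. Thus $X_1,\dots,X_n$ are fixed Borel functions from $[0,1]$ to row vectors in $[-1,1]^p$. They are known at all times, including after an individual leaves the study, as is the case for pollution, weather or prices.

Individual $i$ has a counting process $N_i$, a predictable at-risk indicator $Y_i$ and a predictable baseline $\alpha_i$. The triples $(N_i,Y_i,\alpha_i)$ are independent. The intensity of $N_i$ is
$$\lambda_i(t)=Y_i(t)\,G\big(\alpha_i(t)+X_i(t)\beta^\star(t)\big),\tag{1}$$
where

- $G(u)=u$ in the time-varying Aalen model,
- $G(u)=e^u$ in the time-varying Cox model.

We observe $(X_i,Y_i,N_i)_{i\le n}$ but not the $\alpha_i$. Every result below holds for both models.

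For a known $R\ge1$, the function $\beta^\star$ belongs to the set $\Theta_R$ of right-continuous $\beta:[0,1]\to\mathbb R^p$ with
$$\|\beta\|_{\rm gTV}=\sum_{j=1}^p\big(|\beta_j(0)|+\mathrm{TV}(\beta_j)\big)\le R .$$
This norm is the unweighted penalty of Alaya et al. (2018). For a step function $b$, let $|b|_0$ be the total number of nonzero initial values and jumps of its coordinates.

**Assumption 1.** *Each $Y_i$ is the indicator of a random interval, and $\mathbb P[Y_i(t)=1]\ge\kappa>0$ for all $i$ and $t$.*

**Assumption 2.** *We have $|\alpha_i|\le6R$ and $\frac1n\sum_i\mathbb E\,\mathrm{TV}(\alpha_i)\le V$, where $V>0$.*

The bounds $\kappa$ and $V$ are known. The factor 6 leaves room for positive Aalen intensities. The baselines may depend on the covariate paths in any way, and censoring may depend on the baselines. Other covariates of bounded variation, measured or not, can be absorbed in $\alpha_i$ within these bounds; their effects are then not estimated.

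### Distance modulo bounded variation

For $f,g\in L^2([0,1])^n$ put
$$\langle f,g\rangle_n=\frac1n\sum_i\int_0^1f_ig_i,\qquad \|f\|_n^2=\langle f,f\rangle_n,\qquad \mathrm{TV}_n(g)=\frac1n\sum_i\mathrm{TV}(g_i).$$
Here the variation of an element of $L^2$ is the least variation of its representatives. Let $\Pi_W$ be the projection on the closed convex set $\{\mathrm{TV}_n\le W\}$. We use the representative that is right-continuous on $[0,1)$ and left-continuous at 1. The map $\Pi_W$ is odd. Moreover $|f|\le a$ implies $|\Pi_Wf|\le a$, because truncation increases neither the variation nor the distance to $f$.

For a bounded coefficient function $\Delta$, write $X\Delta=(X_i\Delta)_{i\le n}$ and
$$d_W(\Delta)=\|X\Delta-\Pi_WX\Delta\|_n .$$
This measures the part of the predictor that baselines of variation $W$ cannot imitate. It is nonincreasing in $W$, and for $a>0$
$$d_{W+W'}(\Delta+\Delta')\le d_W(\Delta)+d_{W'}(\Delta'),\qquad d_{aW}(a\Delta)=a\,d_W(\Delta).\tag{2}$$

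## 3 Estimation procedures

For a candidate $b\in\Theta_R$, define the residual measures
$$dM_i^b=dN_i-Y_iX_ib\,dt\quad\text{(Aalen)},\qquad dM_i^b=e^{-X_ib}\,dN_i\quad\text{(Cox)}.$$
The second is an inverse-intensity weighting in the manner of Stoyan and Grabarnik (1991), and does not involve $Y_i$.

Fix $U\ge V+2$ and set $W=4e^{18R}U/\kappa$. We compare candidates $b$ and $b'$ through
$$S(b,b')=\sum_{i=1}^n\int_0^1w_i\,dM_i^{(b+b')/2},\qquad w=X(b'-b)-\Pi_WX(b'-b).\tag{3}$$
Then $S(b',b)=-S(b,b')$, and positive values favour $b'$.

Given a finite set $\mathcal B\subset\Theta_R$ and weights $\pi:\mathcal B\to[0,\infty)$, the estimator is
$$\hat\beta\in\operatorname*{argmin}_{b\in\mathcal B}\Big\{\max_{b'\in\mathcal B}\big[S(b,b')-A\pi(b')\big]+A\pi(b)\Big\}.\tag{4}$$
The constant $A$ depends only on $R$ and $\kappa$, and is fixed in the proof of Theorem 1.

**Piecewise constant candidates.** Our main choice of $\mathcal B$ is a discretized sieve. It consists of the step functions in $\Theta_R$ with values in $(n^{-1}\mathbb Z)^p$ and jumps in $\{1/n,\dots,(n-1)/n\}$, with weights
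$$\pi(b)=|b|_0\log(2Rpn^2).\tag{5}$$
Each of the $pn$ initial values and jumps has at most $2Rn$ nonzero possibilities. Hence $\sum_be^{-\pi(b)}\le(1+\frac1{pn})^{pn}\le e$.

## 4 Theoretical guarantees

Constants $c,C>0$, and those implied by $\asymp$, may depend on $R,\kappa,V$, and on $\nu,H$ once these are introduced. They do not depend on $n$, $p$ or the realized paths, and we have not optimized them. Minimax risks are taken over the stated coefficients and over all laws satisfying (1) and Assumptions 1 and 2.

### Arbitrary covariate paths

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $c_0,C$, depending only on $R$ and $\kappa$, with the following property. Put*
$$Q(b)=\log\Big(1+\sum_{b'\in\mathcal B}e^{-\pi(b')-c_0nd_W(b'-b)^2}\Big).$$
*For each $b\in\mathcal B$ and $x>0$, with probability at least $1-e^{-x}$,*
$$nd_W(\hat\beta-b)^2+\pi(\hat\beta)\le C\big\{nd_U(\beta^\star-b)^2+\pi(b)+Q(b)+x\big\}.\tag{6}$$
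*In particular, for the sieve (5), with probability at least $1-e^{-x}$,*
$$d_{2W}(\hat\beta-\beta^\star)^2\le C\min_{b\in\mathcal B}\Big\{d_U(b-\beta^\star)^2+\frac{|b|_0\log(2np)+1+x}{n}\Big\}.\tag{7}$$

Inequality (7) is a fast oracle inequality with no condition on the design. Its variance term charges nothing for a zero coefficient, one unit for a constant one, and one unit per jump. The $n$ baselines do not appear in it. They only change the distance in which the error is measured.

The next theorem shows that this change cannot be avoided. For $\varepsilon>0$, define the seminorm
$$\|\Delta\|_{(\varepsilon)}=\inf\{a>0:\ d_V(\Delta/a)\le\varepsilon\}.$$
For a convex set $\Theta\subset\Theta_R$, let $\mathcal M(\varepsilon)$ be its local packing number in this seminorm. That is, $\mathcal M(\varepsilon)$ is the largest number of points of $\Theta$ at mutual distances greater than 1 that lie in a closed ball of radius 4 centred in $\Theta$.

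**Theorem 2.** *Let the paths be arbitrary, and let $\Theta\subset\Theta_R$ be convex with $\mathcal M(n^{-1/2})\ge2$. Put $\varepsilon_n=\sup\{\varepsilon:n\varepsilon^2\le2\log\mathcal M(\varepsilon)\}$. Then*
$$c\le\inf_{\tilde\beta}\ \sup_{\beta^\star\in\Theta}\ \mathbb E\|\tilde\beta-\beta^\star\|_{(\varepsilon_n)}\le C,$$
*and an estimator of the form (4) attains the upper bound.*

The condition $\mathcal M(n^{-1/2})\ge2$ only excludes classes of diameter at most 1 in $\|\cdot\|_{(n^{-1/2})}$. For one constant effect the answer is explicit.

**Corollary 1.** *Let $p=1$ and let $\beta^\star\in[-R,R]$ be constant. For arbitrary paths,*
$$\inf_{\tilde\beta}\sup\mathbb E|\tilde\beta-\beta^\star|\asymp\delta_n:=\sup\{\delta\in[0,R]:d_V(\delta)\le n^{-1/2}\}.$$

*(a) For i.i.d. paths, almost surely $\delta_n\to0$ if $\mathbb E\,\mathrm{TV}(X_1)=\infty$, and $\liminf\delta_n>0$ otherwise.*

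*(b) Suppose each path takes values in $\{0,1\}$ and switches $m\ge1$ times, with every spell lasting at least $1/(2m)$. Then $\delta_n\asymp m^{-1}+n^{-1/2}$.*

In case (b), the root-$n$ rate is therefore attainable exactly when the number of switches is at least of order $\sqrt n$.

### Rough high-dimensional covariates

We now draw the paths at random. Model (1), the independence of the individuals, and Assumptions 1 and 2 are understood conditionally on all the paths. Risks also average over the paths.

**Assumption 3.** *The paths are i.i.d. copies of a process $X$. There are $H\in(0,1)$ and $\nu\ge1$ such that, for all $t,t'$ and $u\in\mathbb R^p$, the variable $\xi=(X(t)-X(t'))u$ satisfies*
$$\mathbb E|\xi|\ge\nu^{-1}|t-t'|^H|u|_2,\qquad(\mathbb E\xi^2)^{1/2}\le\nu|t-t'|^H|u|_2 .$$

An example is $X^j(t)=\cos(\vartheta_j+B_j(t))$, with independent uniform phases $\vartheta_j$ and fractional Brownian motions $B_j$ of index $H$. The coordinate increments are independent and symmetric, are dominated by those of $B_j$, and have variance $1-\exp(-|t-t'|^{2H}/2)$. So $\xi$ is sub-Gaussian on the scale of its standard deviation, and $\nu$ is an absolute constant.

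Write $\|\Delta\|_{L^q}=(\int_0^1|\Delta(t)|_2^q\,dt)^{1/q}$.

**Theorem 3.** *Under Assumptions 1–3, take $U=V+2+10\nu R$ and the sieve (5). Then*
$$\mathbb E\|\hat\beta-\beta^\star\|_{L^1}\le C\inf_b\Big\{\|b-\beta^\star\|_{L^2}+\Big(\frac{(1+|b|_0)\log(2np)}n\Big)^{\frac{1-H}2}\Big\},$$
*where the infimum is over all step functions in $\Theta_R$.*

The error is now measured on the coefficients themselves. The estimator uses neither $H$ nor the structure of $\beta^\star$.

**Corollary 2.** *Fix a law of the paths satisfying Assumption 3. Let $100\le n\le p\le e^n$ and $K_*=(n/\log p)^{(1-H)/(2-H)}$. Let $\rho$ be the minimax risk for the loss $\|\cdot\|_{L^1}$.*

*(a) Over the step functions in $\Theta_R$ with $|\beta^\star|_0\le K$, for an integer $1\le K\le K_*$,*
$$\rho\asymp(K\log p/n)^{\frac{1-H}2}.$$

*(b) Over the whole ball $\Theta_R$,*
$$\rho\asymp(\log p/n)^{\frac{1-H}{4-2H}}.$$

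*(c) Over the functions in $\Theta_R$ with at most $s$ nonzero coordinates, for an integer $1\le s\le K_*$,*
$$c(\sqrt s/n)^{\frac{1-H}{3-H}}\le\rho\le C(\sqrt s\log p/n)^{\frac{1-H}{3-H}}.$$

*The estimator of Theorem 3 attains all three upper bounds.*

For $H=1/2$ the three exponents are $1/4$, $1/6$ and $1/5$. As $H\downarrow0$ they tend to $1/2$, $1/4$ and $1/3$. After squaring, the first two limits correspond to the fast and slow rates of Alaya et al. (2018) for a common baseline.

If $\kappa\le\exp(-e^{7R})$, all the lower bounds above remain valid when each individual has at most one event.

### Records after the event are needed

**Proposition 1.** *Let $p=1$. Suppose each individual is followed until the earlier of time 1 and the first event, and that the covariate is recorded only until then. For every sufficiently small $\theta>0$, there are two laws of i.i.d. individuals, with $\beta^\star\equiv\theta$ and $\beta^\star\equiv0$, under which the observations have the same distribution. Both satisfy Assumptions 1–3 with $\kappa=e^{-3}$, $H=1/2$ and an absolute constant $\nu$.*

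The usual least-squares, likelihood and partial likelihood criteria use $X_i(t)$ only while $Y_i(t)=1$. No estimator built from these records alone can be consistent throughout model (1).

## 5 Implementation

For piecewise constant paths, $\Pi_W$ is obtained from $n$ proximal operators of the total variation with a common Lagrange multiplier. Computing (4) by enumeration takes at most $|\mathcal B|^2$ projections. This is polynomial in $n$ and $p$ when the candidates have bounded $|b|_0$, but not in general. We do not know whether Theorem 3 can be achieved in polynomial time. We give a one-pass algorithm with a weaker guarantee, using the exponentiated gradient update of Kivinen and Warmuth (1997) and the time strata of the case-crossover design.

Divide $[0,1]$ into $L$ equal intervals $I_l$, and put $z_i(t)=X_i(t)-L\int_{I_l}X_i$ for $t\in I_l$. Let $\mathcal D$ be the set of functions $\pm Re_j\mathbf 1\{t\ge(l-1)/L\}$, for $j\le p$ and $l\le L$.

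**Algorithm 1.** Start from the uniform distribution $\mu_1$ on $\mathcal D$, and set $\eta=L^H/\sqrt n$. For $i=1,\dots,n$:

1. Set $b_i=\sum_{\varphi\in\mathcal D}\mu_i(\varphi)\varphi$.
2. Compute $\Gamma_i(\varphi)=\int_0^1z_i\varphi\,dM_i^{b_i}$ for all $\varphi\in\mathcal D$.
3. Set $\mu_{i+1}(\varphi)\propto\mu_i(\varphi)e^{\eta\Gamma_i(\varphi)}$.

Return $\bar b=n^{-1}\sum_ib_i$.

Apart from the integrals over the intervals $I_l$, each step takes $O(pL)$ operations.

**Proposition 2.** *In addition to Assumptions 1–3, suppose that the individuals $(X_i,\alpha_i,Y_i,N_i)$ are i.i.d. Suppose also that $\mathbb E\exp\{\xi^2/(\nu|t-t'|^H|u|_2)^2\}\le2$ in Assumption 3, for $t\ne t'$ and $u\neq0$. With $L=\lceil\sqrt n\,\rceil$,*
$$\mathbb E\|\bar b-\beta^\star\|_{L^2}^2\le C\log(2np)\,n^{-(1-H)/2}.$$
*If $\beta^\star$ is constant, keep only the constant functions in $\mathcal D$ and take $L=\lceil n^{1/(4-2H)}\rceil$. The bound then improves to $C\log(2np)\,n^{-(1-H)/(2-H)}$.*

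The last bound has the same power of $n$ as the square of the rate in Corollary 2(b).

## Supplementary Material: proofs

### S1 Proof of Theorem 1

Put $\Phi_i(t,u)=\mathbb E[Y_i(t)G(\alpha_i(t)+u)]$. In both models, for bounded deterministic $\phi$,
$$\mathbb E\int\phi\,dM_i^b=\int\phi(t)\,\Phi_i\big(t,X_i(t)(\beta^\star-b)(t)\big)\,dt.\tag{8}$$
Let $c_1=\kappa e^{-9R}$ and $C_1=e^{9R}$, so that $W=4UC_1/c_1$. For $-3R\le u'\le u\le3R$,
$$c_1(u-u')\le\Phi_i(t,u)-\Phi_i(t,u')\le C_1(u-u'),\tag{9}$$
$$|\Phi_i(t,u)-\Phi_i(t',u)|\le C_1\,\mathbb E\big[|Y_i(t)-Y_i(t')|+|\alpha_i(t)-\alpha_i(t')|\big].\tag{10}$$

**Lemma 1.** *Let $|f|\le2R$, $|h|\le2R$ and $\mathrm{TV}_n(h)\le U$. Put $g=\Pi_Wf$ and $\psi_i(t)=\Phi_i(t,h_i(t)-g_i(t)/2)$. Then $\langle f-g,\psi\rangle_n\le0$.*

*Proof.* Use representatives of least variation, and let $\tilde g=g+(2/C_1)\psi$. By (9), for fixed $i$ and $t$ the map
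$$y\mapsto y+(2/C_1)\Phi_i(t,h_i(t)-y/2)$$
has slopes in $[0,1-c_1/C_1]$ on $[-2R,2R]$. To pass from $t$ to $t'$, change first the value of $g_i$, then that of $h_i$, and then the time argument of $\Phi_i$. This gives
$$\begin{aligned}|\tilde g_i(t)-\tilde g_i(t')|\le{}&(1-c_1/C_1)|g_i(t)-g_i(t')|+2|h_i(t)-h_i(t')|\\&+2\,\mathbb E\big[|Y_i(t)-Y_i(t')|+|\alpha_i(t)-\alpha_i(t')|\big].\end{aligned}$$
Sum over partitions, use $\mathrm{TV}(Y_i)\le2$, and average over $i$:
$$\mathrm{TV}_n(\tilde g)\le(1-c_1/C_1)W+2(U+V+2)\le W .$$
So $\tilde g$ belongs to the convex set on which $f$ was projected. Hence $\langle f-g,\tilde g-g\rangle_n\le0$. ∎

**Lemma 2.** *There are $\zeta,c_0,C>0$, depending only on $R$ and $\kappa$, such that for all $b,b'\in\Theta_R$,*
$$\mathbb Ee^{\zeta S(b,b')}\le\exp\big\{-2c_0nd_W(b'-b)^2+Cnd_U(\beta^\star-b)^2\big\}.$$

*Proof.* Let $b''=(b+b')/2$. Write $X(b'-b)=g+w$ with $g=\Pi_WX(b'-b)$, and $X(\beta^\star-b)=h+v$ with $h=\Pi_UX(\beta^\star-b)$. Then
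$$X(\beta^\star-b'')=h-g/2-w/2+v .$$
This function, $h-g/2-w/2$ and $h-g/2$ are all bounded by $3R$. By (8), (9) and Lemma 1,
$$\frac1n\mathbb ES(b,b')\le\langle w,\psi\rangle_n-\frac{c_1}2\|w\|_n^2+C_1\|w\|_n\|v\|_n\le-\frac{c_1}4\|w\|_n^2+\frac{C_1^2}{c_1}\|v\|_n^2.\tag{11}$$

The $i$th term of (3) is
$$S_i=\int\phi_i\,(dN_i-\lambda_idt)+D_i,\qquad D_i=\int w_iY_iG\big(\alpha_i+X_i(\beta^\star-b'')\big)\,dt,$$
where $\phi_i=w_i$ (Aalen) or $\phi_i=w_ie^{-X_ib''}$ (Cox). We have $|\phi_i|\le e^R|w_i|\le4Re^R$, $\lambda_i\le e^{7R}$ and $D_i^2\le C_1^2\int w_i^2$.

The exponential supermartingale of $N_i$ gives
$$\mathbb E\exp\Big\{2\zeta\int\phi_i\,dN_i-\int(e^{2\zeta\phi_i}-1)\lambda_i\,dt\Big\}\le1 .$$
Since $e^y-1-y\le y^2$ for $|y|\le1$, it follows for $\zeta\le(8Re^R)^{-1}$ that
$$\mathbb E\exp\Big\{2\zeta\int\phi_i(dN_i-\lambda_idt)\Big\}\le\exp\Big\{C\zeta^2\int w_i^2\Big\}.$$
Hoeffding's lemma gives the same bound for $\mathbb Ee^{2\zeta(D_i-\mathbb ED_i)}$. By Cauchy–Schwarz and independence,
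$$\mathbb Ee^{\zeta S}\le\exp\{\zeta\,\mathbb ES+C\zeta^2n\|w\|_n^2\}.$$
Insert (11) and choose $\zeta$ so small that $C\zeta\le c_1/8$. ∎

*Proof of Theorem 1.* Take $A=2/\zeta$. Fix $b$ and put $Z=Cnd_U(\beta^\star-b)^2+Q(b)+x$, with $C$ from Lemma 2. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$,
$$\zeta S(b,b')\le-c_0nd_W(b'-b)^2+\pi(b')+Z\qquad\text{for all }b'\in\mathcal B .$$

Let $J$ be the criterion in (4). On this event, $\zeta J(b)\le Z+2\pi(b)$. Antisymmetry of $S$ gives
$$\zeta J(\hat\beta)\ge-\zeta S(b,\hat\beta)-2\pi(b)+2\pi(\hat\beta)\ge c_0nd_W(\hat\beta-b)^2+\pi(\hat\beta)-Z-2\pi(b).$$
Since $J(\hat\beta)\le J(b)$, we obtain (6).

For the sieve, $Q(b)\le2$. Apply (6) to a minimizer $b$ of the right side of (7), and use
$$d_{2W}(\hat\beta-\beta^\star)\le d_W(\hat\beta-b)+d_U(b-\beta^\star).\qquad∎$$

### S2 Proofs of Theorem 2 and Corollary 1

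**Lemma 3.** *There is $c_2>0$, depending only on $R$, with the following property. Let $\beta_0,\dots,\beta_M\in\Theta_R$, with $M\ge2$, satisfy $n\,\mathbb Ed_V(\beta_k-\beta_0)^2\le c_2\log M$ for all $k$. The expectation is over the paths if they are random. If $\beta_1,\dots,\beta_M$ are at mutual distances at least $a$ in a deterministic seminorm, then the minimax risk over these points in that seminorm is at least $a/8$.*

*Proof.* Let $P_k$ be the law with coefficient $\beta_k$, with $Y_i\equiv1$, and with baselines
$$\alpha^k=4R-\Pi_VX(\beta_k-\beta_0).$$
Assumptions 1 and 2 hold, and the argument of $G$ lies in $[R,7R]$. It differs from the argument under $P_0$ by a function of norm $d_V(\beta_k-\beta_0)$. Given the paths, the $N_i$ are Poisson processes, so
$$\mathrm{KL}(P_k,P_0)\le\mathbb E\sum_i\int\frac{(\lambda_i^k-\lambda_i^0)^2}{\lambda_i^0}\le Cn\,\mathbb Ed_V(\beta_k-\beta_0)^2\le\frac{\log M}{10}$$
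for $c_2$ small enough.

Let $\hat k$ be a test with values in $\{1,\dots,M\}$, and put $q=M^{-1}\sum_{k=1}^MP_k(\hat k=k)$. Data processing and convexity bound the Bernoulli divergence: $\mathrm{kl}(q,1/M)\le\frac1{10}\log M$.

Suppose $q\ge3/4$. For $M\ge4$ this divergence is at least $q\log M-\log2\ge\frac14\log M$. For $M\le3$, Pinsker's inequality makes it at least $\frac18>\frac1{10}\log M$. Both are contradictions, so every test has average error at least $1/4$. Apply this to the test that selects the $\beta_k$ nearest to a given estimator. ∎

Stopping these processes at their first events can only lose information. The stopped processes satisfy Assumption 1 when $\kappa\le\exp(-e^{7R})$. This proves the remark after Corollary 2.

*Proof of Theorem 2.* The set $\{d_V\le\varepsilon\}$ is convex and symmetric, and is the closed unit ball of $\|\cdot\|_{(\varepsilon)}$. By (2), $d_V(a\Delta)\le a\,d_V(\Delta)$ for $0<a\le1$. Also by (2), for $\varepsilon\le\varepsilon'$,
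$$\|\Delta\|_{(\varepsilon')}\le\|\Delta\|_{(\varepsilon)}\le\frac{\varepsilon'}\varepsilon\|\Delta\|_{(\varepsilon')},\qquad\|\Delta\|_{(\varepsilon)}\le\max\Big\{\frac WV,\frac{d_W(\Delta)}\varepsilon\Big\}.\tag{12}$$
We have $\|\Delta\|_{(\varepsilon)}\le\|X\Delta\|_n/\varepsilon$, and $\Theta_R$ is totally bounded in $L^2$. Hence all packings of $\Theta$ are finite, and $n^{-1/2}\le\varepsilon_n\le2R$.

*Upper bound.* Take $\varepsilon=2\varepsilon_n$ and $M=\mathcal M(\varepsilon)$, so that $n\varepsilon^2\ge\max(1,\log M)$. Distances in this part refer to $\|\cdot\|_{(\varepsilon)}$. Let $\mathcal B$ be a maximal subset of $\Theta$ with mutual distances greater than 1. Take $\pi=0$ and $U=V+2$. Some $b\in\mathcal B$ is within distance 1 of $\beta^\star$, and so $d_U(\beta^\star-b)\le\varepsilon$.

For $a\ge1$, the part of $\Theta$ in a ball of radius $4a$ centred in $\Theta$ is covered by $M$ balls of radius $a$ centred in $\Theta$. Indeed, a subset with mutual distances greater than $a$, contracted towards the centre by the factor $a$, stays in $\Theta$ and so has at most $M$ points. By induction, at most $M^k$ points of $\mathcal B$ are within distance $4^k$ of $b$.

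Let $k_0$ be the least integer with $4^{k_0}\ge W/V$. By (12), a point $b'$ at distance greater than $4^k$ from $b$, with $k\ge k_0$, has $d_W(b'-b)\ge4^k\varepsilon$. Therefore
$$e^{Q(b)}\le1+M^{k_0}+\sum_{k\ge k_0}M^{k+1}e^{-c_016^kn\varepsilon^2}\le e^{Cn\varepsilon^2}.$$
Integrating (6) gives $\mathbb Ed_W(\hat\beta-b)\le C\varepsilon$. Then (12) gives the upper bound.

*Lower bound.* Choose $\varepsilon\in(\varepsilon_n/2,\varepsilon_n]$ with $n\varepsilon^2\le2\log M$, where $M=\mathcal M(\varepsilon)$. Take a packing that realizes $M$, and contract it towards its centre $\beta_0$ with ratio $\eta\le1/4$. The resulting points satisfy $d_V(\beta_k-\beta_0)\le4\eta\varepsilon$. Their mutual distances in $\|\cdot\|_{(\varepsilon_n)}$ are at least $\eta/2$. Lemma 3 applies when $32\eta^2\le c_2$. ∎

For $0<r<1$, put
$$\omega_r(f)=\frac1n\sum_i\int_0^{1-r}|f_i(t+r)-f_i(t)|\,dt .$$
This seminorm is bounded by $r\,\mathrm{TV}_n(f)$ and by $2\|f\|_n$. Hence, for every radius $W'$,
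$$2d_{W'}(\Delta)\ge\omega_r(X\Delta)-rW'.\tag{13}$$

*Proof of Corollary 1.* The lower bound follows from Lemma 3 with $\beta_0=0$ and the two points $\pm\eta\delta_n$, for a small constant $\eta$.

If $\delta_n=R$, the zero estimator gives the upper bound. Otherwise $\|\theta\|_{(n^{-1/2})}=|\theta|/\delta_n$, and the points $\pm\delta_n$ show that $\mathcal M(n^{-1/2})\ge2$. In dimension one $\mathcal M\le8$, so $\varepsilon_n\le3n^{-1/2}$. Theorem 2 and (12) give the upper bound.

(a) We have $\delta_n\ge\min\{R,V/\mathrm{TV}_n(X)\}$. The law of large numbers settles the case of finite expected variation.

Suppose the expected variation is infinite. The quantity $r^{-1}\int_0^{1-r}|X_1(t+r)-X_1(t)|dt$ is the variation of a moving average of $X_1$. By lower semicontinuity, its lower limit as $r\to0$ is at least $\mathrm{TV}(X_1)$. Fix $\delta>0$. By Fatou's lemma, its expectation exceeds $(V+1)/\delta$ for some $r$. The law of large numbers and (13) give $d_V(\delta)\ge r/2$ for all large $n$. Hence $\limsup\delta_n\le\delta$.

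(b) For $r=1/(2m)$ we have $\omega_r(X)=mr$. So (13) gives $d_V(\delta)\ge(\delta-V/m)/4$, and $\delta_n\le V/m+4n^{-1/2}$. Conversely, $d_V(\delta)\le\delta$ always, and $d_V(\delta)=0$ for $\delta\le V/m$. ∎

### S3 Proofs of Theorem 3 and Corollary 2

The next lemma relates $d$ to the size of the coefficients. Part (ii) is in the spirit of Norris-type lemmas, in which roughness separates a coefficient from a drift (Hairer and Pillai 2013).

**Lemma 4.** *Under Assumption 3, let $\Delta\in\Theta_{2R}$ be deterministic, let $U_0=10\nu R$, and let $W$ be as in Theorem 3. Then:*

*(i) $\mathbb Ed_{U_0}(\Delta)^2\le C\big(\|\Delta\|_{L^2}^{2/(1-H)}+1/n\big)$.*

*(ii) $d_W(\Delta)\ge c\|\Delta\|_{L^1}^{1/(1-H)}$ with probability at least $1-e^{-n/(8\nu^4)}$.*

*Proof.* We may assume that $\Delta$ is nonzero in $L^2$.

(i) Put $\delta=\|\Delta\|_{L^2}$, $q=\max(1,\lfloor\delta^{-1/(1-H)}\rfloor)$ and $t_l=l/q$. Let $g_i(t)=X_i(t_l)\Delta(t)$ on $[t_l,t_{l+1})$. Then
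$$\mathbb E\|X\Delta-g\|_n^2\le\nu^2q^{-2H}\delta^2\le4\nu^2\delta^{2/(1-H)}.$$
Moreover $\mathrm{TV}(g_i)\le2R+Z_i$, where
$$Z_i=\sum_{l=1}^{q-1}|(X_i(t_l)-X_i(t_{l-1}))\Delta(t_l)| .$$
Comparing the sum with an integral gives $\sum_l|\Delta(t_l)|_2\le q\delta+2R$. By Minkowski's inequality,
$$(\mathbb EZ_i^2)^{1/2}\le\nu q^{-H}(q\delta+2R)\le4\nu R .$$
By Chebyshev's inequality, $n^{-1}\sum_iZ_i\le8\nu R$ with probability at least $1-1/n$. On that event $\mathrm{TV}_n(g)\le U_0$. On its complement, use $d_{U_0}(\Delta)\le2R$.

(ii) Put $\delta=\|\Delta\|_{L^1}$, and define $r$ by
$$r^{1-H}=\frac{\delta}{8\nu(W+2R)} .$$
Then $r\le\delta/(4R)\le1/2$, so $a:=\int_0^{1-r}|\Delta|_2\ge\delta/2$. The i.i.d. variables
$$Z_i=\int_0^{1-r}|(X_i(t+r)-X_i(t))\Delta(t)|\,dt$$
satisfy $\mathbb EZ_i\ge r^Ha/\nu$ and $\mathbb EZ_i^2\le(\nu r^Ha)^2$.

Chernoff's method, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
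$$\mathbb P\Big[\frac1n\sum_iZ_i\le\frac{\mathbb EZ_1}2\Big]\le\exp\Big\{-\frac{n(\mathbb EZ_1)^2}{8\,\mathbb EZ_1^2}\Big\}\le e^{-n/(8\nu^4)} .$$
Since $\int_0^{1-r}|\Delta(t+r)-\Delta(t)|_1dt\le2Rr$, we have $\omega_r(X\Delta)\ge n^{-1}\sum_iZ_i-2Rr$. Outside the exceptional event, (13) gives
$$2d_W(\Delta)\ge\frac{r^H\delta}{4\nu}-r(W+2R)=\frac{r^H\delta}{8\nu}\ge c\,\delta^{1/(1-H)}.\qquad∎$$

*Proof of Theorem 3.* Fix $b\in\mathcal B$ and let $a=1/(16\nu^4)$. At most $e^{1+an}$ candidates have $\pi(b')\le an$. Apply Lemma 4(ii) to $b'-b$ for each of them. For the other candidates, use $\|b'-b\|_{L^1}\le2R$. With probability at least $1-e^{1-an}$, we obtain
$$\|b'-b\|_{L^1}\le C\big\{d_W(b'-b)^2+\pi(b')/n\big\}^{(1-H)/2}\qquad\text{for all }b'\in\mathcal B .$$

Integrate (6) conditionally on the paths, and then use Lemma 4(i):
$$\mathbb E\big[d_W(\hat\beta-b)^2+\pi(\hat\beta)/n\big]\le C\big\{\|b-\beta^\star\|_{L^2}^{2/(1-H)}+(1+\pi(b))/n\big\}.$$
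Jensen's inequality and the triangle inequality give the stated bound for $b\in\mathcal B$. The exceptional event contributes at most $2Re^{1-an}$, which is absorbed.

Finally, let $b\in\Theta_R$ be any step function. Move its jumps down to the grid, and round its initial values and jump sizes towards zero. This gives an element of $\mathcal B$ with no larger $|b|_0$. Its $L^2$ distance from $b$ is at most $Rn^{-1/2}+\min(|b|_0/n,R)$, which is also absorbed. ∎

*Proof of Corollary 2.*

*Upper bounds.* Part (a) is immediate from Theorem 3.

For the others, write $\beta_j^\star=\beta_j^+-\beta_j^-$, with $\beta_j^\pm$ nonnegative, nondecreasing and right-continuous, and $\sum_j(\beta_j^+(1)+\beta_j^-(1))\le R$. For $k\ge1$, put
$$b_j=\big(\lfloor k\beta_j^+\rfloor-\lfloor k\beta_j^-\rfloor\big)/k .$$
Then $b\in\Theta_R$, $|b|_0\le Rk$, and $|b_j-\beta_j^\star|\le\min\{1/k,\beta_j^+(1)+\beta_j^-(1)\}$. So $\|b-\beta^\star\|_{L^2}$ is at most $\sqrt{R/k}$, and at most $\sqrt s/k$ in case (c). Apply Theorem 3 with $k=K_*$ for (b), and with $k=\sqrt s\,(\sqrt s\log p/n)^{-(1-H)/(3-H)}$ for (c).

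*Lower bounds.* Each class is stable under multiplication by $\eta\in(0,1]$. Suppose it contains $\gamma_1,\dots,\gamma_M$, with $M\ge2$, such that
$$\|\gamma_k\|_{L^2}\le\delta,\qquad\|\gamma_k-\gamma_{k'}\|_{L^1}\ge\delta/4\quad(k\ne k'),\qquad n\delta^{2/(1-H)}\le C\log M.\tag{14}$$
For $\eta\le V/U_0$, (2) and Lemma 4(i) give $n\,\mathbb Ed_V(\eta\gamma_k)^2\le C\eta^2\log M$. Lemma 3, with $\beta_0=0$ and a small constant $\eta$, then gives $\rho\ge c\delta$. It remains to construct the families.

(a) Put $\delta=(K\log p/n)^{(1-H)/2}$. Form $K$ disjoint blocks of $q=\lfloor p/K\rfloor$ coordinates. Since $K\le\sqrt p$, we have $q\ge\lfloor\sqrt p\rfloor\ge10$. Consider the constant vectors with one entry $\delta/\sqrt K$ in each block and zeros elsewhere. Their $\ell_1$ norm is $\delta\sqrt K\le1$, because $K\le K_*$.

A greedy choice gives at least $q^K/(2^Kq^{K/2})$ such vectors that differ pairwise in at least $K/2$ blocks. Then $\log M\ge cK\log p$, and (14) holds.

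(b) Use (a) with $K=\lfloor K_*\rfloor$.

(c) Put $\delta_s=(\sqrt s/n)^{(1-H)/(3-H)}$. The bound $s\le K_*$ gives $\sqrt s\,\delta_s\le1$. Let $q=\lceil1/(\sqrt s\,\delta_s)\rceil$ and $\delta=1/(q\sqrt s)$, so that $\delta_s/2\le\delta\le\delta_s$.

Let each of the first $s$ coordinates take the value $0$ or $1/(sq)$ on each of $q$ equal intervals, and set the others to zero. These functions belong to the class. By the Varshamov–Gilbert bound, at least $e^{sq/8}$ of them differ pairwise in at least $sq/4$ entries. If two differ in $h_l$ entries on interval $l$, their $L^1$ distance is
$$\frac1{sq^2}\sum_l\sqrt{h_l}\ge\frac{\sum_lh_l}{s^{3/2}q^2}\ge\frac\delta4 .$$
Finally, $n\delta^{2/(1-H)}\le\sqrt s/\delta_s\le sq\le8\log M$. So (14) holds. ∎

### S4 Proof of Proposition 1

Let $X(t)=\cos(\vartheta+B(t))$, with $B$ a Brownian motion and $\vartheta$ an independent uniform phase. Denote the law of $X$ by $P_X$. Under the first law, the event time $T$ has hazard $\lambda(t)=G(1+\theta X(t))$ given $X$. Put $\bar F(t)=\exp(-\int_0^t\lambda)$.

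By Itô's formula, $\lambda$ has drift $a(t)\lambda(t)$, where $a(t)$ is a function of $X(t)$ and $|a|\le C\theta$. So $m(t)=\lambda(t)\exp(-\int_0^ta)$ is a bounded positive martingale for the filtration of $X$.

Define a second joint law by giving the path the following densities with respect to $P_X$:
$$q(t)=\bar F(t)\,e^{\int_0^ta}\,m(1)\quad\text{on }\{T\in dt\},\ t\le1,\qquad\bar F(1)\quad\text{on }\{T>1\}.$$
The martingale property gives $\mathbb E[q(t)\mid X(t'),\,t'\le t]=\bar F(t)\lambda(t)$. Hence this is a probability law, and the observations stopped at $T\wedge1$ have the same distribution under both laws.

Uniformly in $t$ and in the path, $q(t)=\bar F(t)\lambda(t)(1+O(\theta))$. Under the second law the path therefore has density $1+O(\theta)$ with respect to $P_X$, and Assumption 3 persists. The hazard given the path is
$$\tilde\lambda(t)=\frac{q(t)}{\bar F(1)+\int_t^1q}=\lambda(t)\,(1+O(\theta)),$$
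and differentiation gives
$$(\log\tilde\lambda)'=-\lambda+a+\tilde\lambda=O(\theta).$$
Thus $\alpha=G^{-1}(\tilde\lambda)$ equals $1+O(\theta)$ and has variation $O(\theta)$. For small $\theta$, the second law satisfies (1) and Assumption 2 with $\beta^\star\equiv0$. Both hazards are then below 3, which gives Assumption 1 with $\kappa=e^{-3}$. ∎

### S5 Proof of Proposition 2

Put $r=1/L$ and $\ell=\log(2np)$. On each $I_l$, let $b^\circ$ equal the value of $\beta^\star$ at the left endpoint $t_l$. Then $b^\circ$ lies in the convex hull of $\mathcal D$, and $\|b^\circ-\beta^\star\|_{L^2}^2\le R^2r$.

Extend $\Gamma_i$ linearly. Hoeffding's lemma, applied to the normalizing constants of the $\mu_i$, gives the usual bound
$$\sum_i\Gamma_i(b^\circ-b_i)\le\frac{\log|\mathcal D|}\eta+\frac\eta2\sum_i\max_{\varphi\in\mathcal D}\Gamma_i(\varphi)^2 .$$
We have $|\Gamma_i(\varphi)|\le C\int|z_i|_\infty(dN_i+dt)$. The intensities are bounded, and the sub-Gaussian condition gives $\mathbb E|z_i(t)|_\infty^2\le\nu^2r^{2H}\log(2p)$. Hence
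$$\frac1n\sum_i\mathbb E\,\Gamma_i(b^\circ-b_i)\le Cr^H\ell/\sqrt n .\tag{15}$$

Now condition on the first $i-1$ individuals. The function $\Delta=b^\circ-b_i$ is then fixed. Let $\Delta_l$ be its value on $I_l$, and put
$$\xi_l=(X_i(t)-X_i(t'))\Delta_l,\qquad\psi(t)=\Phi_i\big(t,X_i(t)(\beta^\star-b_i)(t)\big),$$
where $\Phi_i$ is computed given $X_i$. By (8), the mean of $\Gamma_i(\Delta)$ given $X_i$ is
$$\sum_l\frac1{2r}\iint_{I_l^2}\xi_l\,\big(\psi(t)-\psi(t')\big)\,dt\,dt' .$$
Let
$$v_l=\mathbb E\big[\operatorname{osc}_{I_l}Y_i+\operatorname{osc}_{I_l}\alpha_i\mid X_i\big]+\sup_{I_l}|\beta^\star-b^\circ|_1 .$$
Then $v_l\le C$ and $\sum_l\mathbb Ev_l\le V+2+R$. By (9) and (10), on $I_l$ the function $\psi(t)$ is within $C_1v_l$ of $\Phi_i(t_l,X_i(t)\Delta_l)$. So the integrand is at least $c_1\xi_l^2-2C_1|\xi_l|v_l$.

Put $\tau=\nu r^H\sqrt{2\log(2L)}\max_l|\Delta_l|_2$. Splitting according to whether $|\xi_l|\le\tau$, the sub-Gaussian condition gives
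$$\mathbb E[|\xi_l|v_l]\le\tau(\mathbb Ev_l+C/L).$$
Also $\mathbb E\xi_l^2\ge\nu^{-2}|t-t'|^{2H}|\Delta_l|_2^2$. Therefore, given the first $i-1$ individuals,
$$\mathbb E\,\Gamma_i(\Delta)\ge c\,r^{2H}\|\Delta\|_{L^2}^2-Cr^{1+H}\sqrt\ell\,\max_l|\Delta_l|_2 .\tag{16}$$

In general $\max_l|\Delta_l|_2\le2R$. Then (15), (16) and convexity give
$$\mathbb E\|\bar b-b^\circ\|_{L^2}^2\le C\ell\,(r^{-H}n^{-1/2}+r^{1-H}).$$
In the constant case $b^\circ=\beta^\star$ and $\max_l|\Delta_l|_2=\|\Delta\|_{L^2}$. Young's inequality in (16) then replaces $r^{1-H}$ by $r^{2-2H}$. The two stated choices of $L$ give the two bounds. ∎
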